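# Fair Division with Bounded Sharing: An Almost-Truthful Envy-Free Mechanism

Claude

*Autonomous unpublished manuscript*

**Abstract.** Objects are to be divided among $n$ agents with additive non-negative valuations, which the agents may misreport. Everything must be allocated, the outcome must be exactly envy-free, and objects should be shared as little as possible. The market rule needs only $n-1$ sharings, but an agent may nearly double her utility by lying. The consensus lottery is truthful in expectation, but needs $n(n-1)$ sharings.

We show that one can come close to both guarantees at once. For every $\varepsilon\in(0,1]$, we give a randomized mechanism that always returns an exactly envy-free allocation with $O(\varepsilon^{-4}\,n\log n)$ sharings, however many objects there are. No lie raises the liar's expected utility by a factor of more than $1+\varepsilon$. We also show that, with at least $n$ objects, an envy-free mechanism whose expected allocation is continuous in the reports cannot improve on $n(n-1)$. Finally, when balanced money transfers are allowed, two sharings suffice for envy-freeness and exact truthfulness in expectation. Exact truthfulness with $o(n^2)$ sharings and no money remains open.

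## 1. Introduction

Suppose that the partners of a dissolving firm have to divide its properties. The properties are too valuable for approximate fairness to be acceptable, so some of them will have to be owned jointly. Joint ownership is a burden, and the partners want little of it. They also know that the division will be computed from their own statements about what each property is worth to them, and they do not want it to reward whoever lies best.

Two classical rules give exactly envy-free outcomes.

- The *market rule* returns a competitive equilibrium from equal incomes. It needs at most $n-1$ sharings, which is optimal in the worst case. Its *incentive ratio*, the largest factor by which lying can raise an agent's utility, is $2$ (Chen et al. 2012, Bei et al. 2023).
- The *consensus lottery* forms $n$ bundles that every agent considers equal and assigns them at random (Mossel and Tamuz 2010, Chen et al. 2013). Its incentive ratio is $1$, but it may need $n(n-1)$ sharings (Goldberg et al. 2022).

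Bismuth, Bliznets and Segal-Halevi (2019) surveyed truthful mechanisms from this point of view and asked how few sharings such a mechanism can use. We study the quantitative form of their question:

> (\*) *Given $n$ agents and $\varepsilon\ge0$, how many sharings are needed by a mechanism that always allocates all objects without envy and has incentive ratio at most $1+\varepsilon$?*

To our knowledge, for general $n$, no subquadratic bound was known for any fixed $\varepsilon<1$. Our main result answers (\*) up to a logarithmic factor for every fixed $\varepsilon>0$. Valuations are additive and non-negative throughout. Incentives are measured in expectation, while fairness and the bound on sharings hold in every outcome. See **Section 3** for the definitions.

**Section 4** considers mechanisms whose expected allocation is *continuous* in the reports. For proportionality, such a mechanism can be truthful with $n$ sharings. For envy-freeness it needs $n(n-1)$ sharings, already with $n$ objects and regardless of incentives. So the consensus lottery cannot be improved by finding a better lottery with the same expectation.

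**Section 5** presents the main result: for *arbitrary additive valuations*, incentive ratio $1+\varepsilon$ is attainable with $O(\varepsilon^{-4}n\log n)$ sharings, in expected polynomial time. For example, $O(n\log^5 n)$ sharings suffice for an incentive ratio that tends to $1$ as $n$ grows. The mechanism uses no money and discards nothing.

**Section 6** obtains *exact* truthfulness when there is money. With balanced transfers, two sharings suffice. If instead the money is one of the objects, and every agent values it at least $n$ times as much as all the others together, then $n+1$ sharings suffice.

We do not settle the case $\varepsilon=0$ of (\*) for arbitrary valuations. Table 1 compares the results.

| Setting | Fairness | Incentive ratio | Sharings | Source |
|---|---|---|---|---|
| Arbitrary valuations | EF | $1$ | $n(n-1)$ | consensus lottery |
| Arbitrary valuations | EF | $2$ | $n-1$ | market rule |
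| **Arbitrary valuations** | **EF** | $1+\varepsilon$ | $O(\varepsilon^{-4}n\log n)$ | **Theorem 2** |
| Continuous mechanisms | PROP | $1$ | $n$ | Proposition 1 |
| Continuous mechanisms, at least $n$ objects | EF | any | at least $n(n-1)$ | Theorem 1 |
| Balanced transfers | EF | $1$ | $2$ | Theorem 3 |
| A dominant cash object | EF | $1$ | $n+1$ | Corollary 1 |

*Table 1. Worst-case numbers of sharings. Without transfers, $n-1$ is always a lower bound, as an instance with a single valuable object shows.*

## 2. Related work

### 2.1 Exact fairness with bounded sharing

Sandomirskiy and Segal-Halevi (2022) minimize sharing among fair and efficient allocations. Goldberg et al. (2022) study consensus partitions with few sharings. Bismuth, Bliznets and Segal-Halevi (2019) give worst-case bounds for several fairness notions and study the complexity of improving on them in a given instance. Their appendix on truthful division is the starting point of this paper.

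### 2.2 Incentives with divisible objects

- Cole, Gkatzelis and Goel (2013) introduce the *Partial Allocation* mechanism, which gives each agent a fraction of her market bundle. It is truthful and envy-free, but it may discard a part of every object and is not proportional.
- Bei et al. (2023) interpolate between this mechanism and the market rule, again by discarding. They also show that envy-free cake cutting with connected pieces has incentive ratio $\Theta(n)$.
- Freeman et al. (2024) derive truthful envy-free allocations from scoring rules. With at least $n$ objects and continuous scores, Theorem 1 applies to every envy-free implementation of these rules.

### 2.3 Incentives with indivisible objects

Without sharing, fairness must be approximate. Mechanisms that are truthful in expectation can guarantee envy-freeness up to a bounded number of objects (Bu and Tao 2024, Connor et al. 2026) or a fraction of the maximin share (Babaioff et al. 2026, Ma et al. 2026). Our main result makes the opposite compromise: it keeps fairness exact and lets the incentive guarantee be approximate.

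### 2.4 Borrowed techniques

Our mechanism contains a small copy of Partial Allocation. Selecting its fractions by a random cyclic shift is an idea of Bei et al. (2023). We remove envy with the prices of the assignment game (Shapley and Shubik 1971), paid out of a reserve of the objects themselves. Repairing envy from a reserve also appears in recent cake-cutting protocols (Farhadi and Hajiaghayi 2026, Aziz 2026). Lemma 6 uses the gradient method of Zinkevich (2003). Section 6 implements the expected outcome of the random-sink mechanism of Green and Laffont (1979).

## 3. Preliminaries

### 3.1 Agents, objects, and allocations

There are $n\ge2$ agents and $m$ objects. A *bundle* is a vector $x\in[0,1]^m$, and $\mathbf 1$ is the bundle of all objects. Agent $i$ has a nonzero valuation $v_i\in\mathbb R^m_{\ge0}$ and derives utility $v_i\cdot x$ from $x$. We write $V_i=v_i\cdot\mathbf 1$.

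A *division* of a bundle $y$ is a tuple of bundles with sum $y$. An *allocation* is a division $z=(z_1,\dots,z_n)$ of $\mathbf 1$. Vector inequalities are coordinatewise, and $a^+=\max(a,0)$.

### 3.2 Fairness and incentive concepts

A tuple $(x_1,\dots,x_n)$ of bundles is *envy-free* (EF) if $v_i\cdot x_i\ge v_i\cdot x_j$ for all $i,j$. An allocation is *proportional* (PROP) if $v_i\cdot z_i\ge V_i/n$ for all $i$. A sum of EF tuples is EF. In an EF division of $y$, agent $i$ gets at least $v_i\cdot y/n$.

A *mechanism* maps each reported profile $v$ to a random allocation, whose expectation we denote by $\bar z(v)$. It is EF (or PROP) if every allocation it may return is EF (or PROP) for the reports. Thus, in an EF mechanism, an honest agent never envies anyone, whatever the others report.

A mechanism has *incentive ratio* at most $1+\varepsilon$ if, for every profile $v$, agent $i$ and report $v_i'$,
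$$v_i\cdot\bar z_i(v_i',v_{-i})\le(1+\varepsilon)\,v_i\cdot\bar z_i(v).$$
It is *truthful* if this holds with $\varepsilon=0$.

### 3.3 Measures of sharing

The *number of sharings* of a finite family $F$ of bundles is
$$s(F)=\sum_o\big(|\{x\in F:x_o>0\}|-1\big)^+.$$
For an allocation, this also bounds the number of shared objects. Two rules follow from the definition.

- **Splitting:** replacing a member of $F$ by a division $G$ of that member adds $s(G)$ sharings.
- **Merging:** replacing several members by their sum adds none.

### 3.4 Markets

Let $y$ be a bundle, and let $S$ be a nonempty set of agents who all value $y$ positively. An *equilibrium* for $(S,y)$ consists of a division $(x_i)_{i\in S}$ of $y$, prices $q$ and multipliers $\lambda_i>0$ such that
$$q_o=\max_{i\in S}\lambda_iv_{io},\qquad x_{io}>0\ \Rightarrow\ \lambda_iv_{io}=q_o,\qquad q\cdot x_i=1 .$$
In particular, $v_i\cdot x_i=1/\lambda_i$. There is no envy within $S$, because $\lambda_iv_i\cdot x_j\le q\cdot x_j=1$.

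We use the following known facts. An equilibrium exists, and every equilibrium division maximizes the product of the utilities (Eisenberg and Gale 1959). There is one with at most $|S|-1$ sharings, and for rational data it is rational and computable in polynomial time (Orlin 2010, Sandomirskiy and Segal-Halevi 2022).

## 4. Continuous Mechanisms

Call a mechanism *continuous* if $\bar z(v)$ is a continuous function of $v$. The consensus lottery is continuous, since its expectation is always the equal division. For proportionality, this approach is already within one sharing of optimal.

**Proposition 1.** *There is a continuous, truthful, PROP mechanism with at most $n$ sharings.*

*Proof.* We use a linear program from Bismuth, Bliznets and Segal-Halevi (2019). The allocations satisfying $v_i\cdot z_i=V_i/n$ for all $i$ form a polytope defined by non-negativity and $m+n$ equations. Each vertex has at most $m+n$ positive entries, and hence at most $n$ sharings. The equal division lies in this polytope, so it is the expectation of a lottery over vertices. Return this lottery. Its expectation does not depend on the reports. ∎

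For envy-freeness, continuity is costly.

**Theorem 1.** *For $m\ge n$, every continuous EF mechanism returns, on some profile, an allocation with at least $n(n-1)$ sharings.*

*Proof.* We use profiles in which only the first $n$ objects have value, and ignore the other objects. For $d\in\{0,\dots,n-1\}$ and $\eta>0$, let $v^{d,\eta}$ be the profile in which agent $i$ values object $i+d$ (mod $n$) at $1+\eta$ and the other $n-1$ objects at $1$. Write $\operatorname{tr}_d z=\sum_i z_{i,i+d}$.

We claim that an EF allocation $z$ for $v^{d,\eta}$ with a zero entry satisfies $\operatorname{tr}_dz\ge1+1/n^2$. By symmetry, take $d=0$. Put $\Delta=\operatorname{tr}_0z-1$, and define $t_i$ by $\sum_oz_{io}=1+\eta t_i$. Then $\sum_it_i=0$, and envy-freeness says that
$$D_{ij}:=t_i-t_j+z_{ii}-z_{ji}\ge0\qquad\text{for all }i,j.$$
Summing gives
$$\sum_jD_{ij}=n(t_i+z_{ii})-1,\qquad \sum_iD_{ij}=\Delta-(n+\eta)t_j,\qquad\sum_{i,j}D_{ij}=n\Delta .$$
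Hence $\Delta\ge0$, $t_j\le\Delta/n$ and $D_{ij}\le n\Delta$. For all $i,j$, it follows that
$$z_{ji}=\frac1n+\frac1n\sum_lD_{il}-D_{ij}-t_j\ \ge\ \frac1n-(n-1)\Delta-\frac\Delta n\ \ge\ \frac1n-n\Delta .$$
This proves the claim.

Suppose that the mechanism always uses fewer than $n(n-1)$ sharings. Then each outcome has a zero entry, so $\operatorname{tr}_d\bar z(v^{d,\eta})\ge1+1/n^2$ for all $d$ and $\eta$. As $\eta\to0$, these profiles converge to one profile $v^0$. By continuity, $\operatorname{tr}_d\bar z(v^0)>1$ for every $d$. But these $n$ numbers sum to $n$, a contradiction. ∎

## 5. General Additive Valuations

By Theorem 1, a mechanism with few sharings must react sharply to some arbitrarily small changes in the reports. We show that these reactions can be made almost useless to a liar.

**Theorem 2.** *For every $\varepsilon\in(0,1]$ and all $n,m$, there is an EF mechanism for additive non-negative valuations that has incentive ratio at most $1+\varepsilon$ and uses $O(\varepsilon^{-4}n\log n)$ sharings in every outcome. On rational reports, its expected running time is polynomial in the input size and $1/\varepsilon$.*

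We may assume that $1/\varepsilon$ is an integer. Set
$$\alpha=\varepsilon/2,\qquad\gamma=\varepsilon/48,\qquad\delta=\alpha\gamma,\qquad\eta=\gamma/n .$$
The mechanism separates the objects into three parts.

- The *bulk* contains almost everything. It is divided into nearly equal bundles, so that no report earns much more than an equal share of it.
- The *reserve*, of relative size $\delta$, is used to remove the remaining envy.
- The *first layer*, of relative size at most $\alpha$, imitates Partial Allocation.

Beyond her proportional share, a liar can extract from the bulk and the reserve $O(\delta)$ times her market utility. This is not negligible by itself, since her market utility may be $n$ times her proportional share. The first layer makes it negligible, by giving every honest agent $\Omega(\alpha)$ times her market utility.

### 5.1 The market with and without an agent

Compute an equilibrium for all agents and all objects, with at most $n-1$ sharings. Let $p$ be its prices. Move the objects of price zero to a separate bundle $z^*_0$, and let $z_1^*,\dots,z_n^*$ be the remaining bundles. Rescale the reports so that all multipliers equal $1$. Then
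$$v_i\le p,\qquad v_{io}=p_o>0\ \text{ whenever }z^*_{io}>0,\qquad p\cdot z_i^*=1,\qquad p\cdot\mathbf 1=n. \tag{1}$$

For each agent $j$, take an equilibrium for all objects and all agents except $j$. Denote its prices by $p^j$ and its multipliers by $\lambda^j_l$. Note that $p^j\cdot\mathbf 1=n-1$. Define
$$f_j=\prod_{l\ne j}\lambda_l^j .$$
This is the product of the other agents' utilities when $j$ is present, divided by that product when $j$ is absent. Partial Allocation gives agent $j$ the bundle $f_jz_j^*$.

The first lemma is known; we include the short proof. It holds for any choice of the two equilibria.

**Lemma 1.** *(a) $\lambda^j_l\le1$ for all $l\neq j$, and hence $p^j\le p$. (b) $1/e\le f_j\le1$.*

*Proof.* (a) Suppose that $\Lambda=\max_l\lambda_l^j>1$, and let $S$ be the set of agents attaining the maximum. Let $O$ be the set of objects that appear in $z_l^*$ for some $l\in S$. By (1), every $o\in O$ has $p^j_o=\Lambda p_o$, and only agents of $S$ can hold it in the market without $j$. These agents therefore spend at least $\Lambda\sum_{o\in O}p_o\ge\Lambda|S|>|S|$, a contradiction.

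(b) The upper bound follows from (a). By (1), the utilities $1/\lambda_l^j$ sum to at most $n$. So their product is at most $(n/(n-1))^{n-1}\le e$. ∎

We want to replace $f_jz_j^*$ by a bundle consisting mostly of whole objects. Preserving its value for every other agent would impose $n-1$ constraints per bundle, which leads back to quadratic sharing. The next lemma avoids this. It shows that a *single ordering* of $j$'s objects, by how far their prices fall when $j$ leaves, explains why each of the other agents does not envy $j$.

For $i\ne j$ and an object $o$ appearing in $z_j^*$, define
$$h_{ij}(o)=\Big(1-\frac{p^j_o}{\lambda_i^j\,p_o}\Big)^+,\qquad\rho_{ij}=\sum_{o:\,z^*_{jo}>0}p_oz^*_{jo}\,h_{ij}(o).$$
For every $i$, the quantity $h_{ij}(o)\in[0,1]$ is a non-increasing function of the same ratio $p_o^j/p_o$.

**Lemma 2.** *For all $i\neq j$:*

*(a) $v_{io}\le p_o\,(1-h_{ij}(o))$ for every object $o$ appearing in $z_j^*$;*

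*(b) $f_j-f_i\le f_j\rho_{ij}$.*

*Proof.* Part (a) restates the inequality $v_{io}\le\min(p_o,\ p_o^j/\lambda_i^j)$.

For (b), let $(x_l)_{l\ne i}$ be the equilibrium division without $i$, and let $(\kappa_l)_{l\ne i}$ be any positive numbers. The inequality $\ln u\le\kappa u-1-\ln\kappa$ gives
$$-\ln f_i=\sum_{l\ne i}\ln(v_l\cdot x_l)\le\sum_o\max_{l\ne i}\kappa_lv_{lo}-(n-1)-\sum_{l\ne i}\ln\kappa_l. \tag{2}$$
Write $\lambda_l=\lambda^j_l$ and $t=\lambda^j_i$. Choose $\kappa_j=t$, and $\kappa_l=\max(\lambda_l,t)$ for $l\ne i,j$. Then
$$\max_{l\ne i}\kappa_lv_{lo}\le p_o^j+(tp_o-p_o^j)^+,\qquad\sum_{l\ne i}\ln\kappa_l=\ln f_j+\sum_{l\ne j}\Big(\ln\frac t{\lambda_l}\Big)^+.$$
Substitute these in (2), and use $p^j\cdot\mathbf 1=n-1$. Objects of price zero contribute nothing, so
$$\ln\frac{f_j}{f_i}\le\sum_{l=1}^n\ \sum_oz^*_{lo}\,(tp_o-p^j_o)^+-\sum_{l\ne j}\Big(\ln\frac t{\lambda_l}\Big)^+.$$

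Consider the inner sum for $l\ne j$. Every object in $z_l^*$ has $p_o^j\ge\lambda_lp_o$, so this sum is at most $(t-\lambda_l)^+$. Since $t\le1$, it is at most $(\ln(t/\lambda_l))^+$, and it is cancelled by the corresponding negative term. For $l=j$, the inner sum equals $t\rho_{ij}\le\rho_{ij}$. Therefore
$$1-f_i/f_j\le\ln(f_j/f_i)\le\rho_{ij}.\qquad∎$$

### 5.2 An envy-free first layer

Lay out $z_j^*$ on $[0,1)$ in non-decreasing order of $p^j_o/p_o$, giving object $o$ an interval of length $p_oz^*_{jo}$. A union of subintervals then represents a part of $z_j^*$. Its length equals both its price and its value to $j$. Each $h_{ij}$ becomes a non-increasing function on $[0,1)$ with integral $\rho_{ij}$.

Cut $[0,1)$ at those points $\eta,\ \eta(1+\gamma),\ \eta(1+\gamma)^2,\dots$ that are smaller than $1$. This gives consecutive intervals $I_1,\dots,I_k$ with
$$|I_1|=\eta,\qquad|I_{r+1}|\le(1+\gamma)|I_r|,\qquad k=O(\gamma^{-1}\log(n/\gamma)).$$

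Draw $\theta$ uniformly from $[0,1)$. In each interval $I_r$, give the point at relative position $\xi\in[0,1)$ the *label* $(\xi-\theta)\bmod1$. For $t\in[0,1]$, let $Z_j(t)$ be the bundle represented by the points with label less than $t$. These bundles increase with $t$, and $Z_j(1)=z_j^*$.

**Lemma 3.** *For each fixed $t$, $\mathbb E\,Z_j(t)=tz_j^*$. For all $\theta$, $t$ and $i\ne j$,*
$$v_j\cdot Z_j(t)=p\cdot Z_j(t)=t,\qquad v_i\cdot Z_j(t)\le t\Big(1-\frac{(\rho_{ij}-\eta)^+}{1+\gamma}\Big).$$

*Proof.* Let $E$ be the set of selected points. It contains each point with probability $t$, and it always contains a fraction $t$ of every $I_r$. This gives the equalities.

Write $h=h_{ij}$. Since $h$ is non-increasing, for $r<k$ we have
$$\int_{E\cap I_r}h\ \ge\ t\,|I_r|\sup_{I_{r+1}}h\ \ge\ \frac t{1+\gamma}\int_{I_{r+1}}h .$$
Summing over $r$ and using $0\le h\le1$ gives $\int_Eh\ge t(\rho_{ij}-\eta)^+/(1+\gamma)$. Finally, Lemma 2(a) gives $v_i\cdot Z_j(t)\le t-\int_Eh$. ∎

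To absorb the sampling error, we move the fractions $f_j$ slightly closer together. Number the agents so that $f_1\le\dots\le f_n$, and define
$$\varphi_n=f_n,\qquad\varphi_j=\varphi_{j+1}-\frac{(f_{j+1}-f_j-\eta)^+}{1+\gamma}\quad(j<n).$$
The *first layer* gives agent $j$ the bundle $A_j=Z_j(\alpha\varphi_j)$.

**Lemma 4.** *For all $j$, $f_j\le\varphi_j\le\min(1,\ f_j+2\gamma)$. For every $\theta$, the tuple $(A_1,\dots,A_n)$ is EF.*

*Proof.* Each gap $g=f_{j+1}-f_j$ is shortened by an amount between $0$ and $\eta+\gamma g$. The gaps sum to at most $1$, so $0\le\varphi_j-f_j\le n\eta+\gamma=2\gamma$. Also $\varphi_j\le\varphi_n\le1$.

Agent $i$ values $A_i$ at $\alpha\varphi_i$. If $j<i$, she values $A_j$ at most at its price $\alpha\varphi_j\le\alpha\varphi_i$. If $j>i$, then Lemma 2(b) and $f_j\le\varphi_j\le1$ give
$$\varphi_j-\varphi_i\le\frac{(f_j-f_i-\eta)^+}{1+\gamma}\le\frac{(f_j\rho_{ij}-\eta)^+}{1+\gamma}\le\varphi_j\,\frac{(\rho_{ij}-\eta)^+}{1+\gamma}.$$
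By Lemma 3, $v_i\cdot A_j\le\alpha\varphi_i$. ∎

Since $\alpha\varphi_j+\delta\le1$, we can define the *reserve* $R$ and the *bulk* $y$ by
$$R_j=Z_j(\alpha\varphi_j+\delta)-A_j,\qquad R=\sum_jR_j,\qquad y=\mathbf 1-\sum_jA_j-R.$$
Lemma 3 gives
$$p\cdot R_j=\delta,\qquad\mathbb E\,R\le\delta\mathbf 1,\qquad\mathbb E\sum_jA_j\le\alpha\mathbf 1. \tag{3}$$

### 5.3 Dividing the bulk

Fix $\theta$, and with it $y$. We divide $y$ into bundles that are nearly equal according to the reports. This alone does not stop manipulation. An agent may declare that her favorite object is almost worthless, so that it is left whole, and then use a slight preference to obtain the bundle containing it.

We therefore protect the division against all valuations in the convex set
$$C=\Big\{c\in\mathbb R^m_{\ge0}:\ \sum_o(c_o-p_o)^+\le1\Big\}.$$
By (1), this set contains the reports. Lemma 8 will show that it also contains the suitably scaled *true* valuation of a liar. Every $c\in C$ satisfies $c\cdot\mathbf 1\le n+1$.

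Let $K=\lceil16\,\delta^{-2}\ln(8n^2)\rceil$.

**Lemma 5.** *For any $2n$ vectors in $C$, there is a division $(B_1,\dots,B_n)$ of $y$ with at most $3nK$ sharings such that each of these vectors $c$ satisfies*
$$|c\cdot B_b-c\cdot y/n|\le\delta/2\qquad\text{for all }b.$$

*Proof.* Let $w$ be the coordinatewise maximum of the vectors. Then $w\cdot\mathbf 1\le p\cdot\mathbf 1+2n=3n$. Cut the amount $y_o$ of each object into $\max(1,\lceil Kw_o\rceil)$ equal pieces. Put each piece in a uniformly random bundle, independently of the others. This creates at most $\sum_oKw_o\le3nK$ sharings.

Fix $c$ and $b$. Each piece is worth at most $1/K$ under $c$. The variable $c\cdot B_b$ has mean $\mu=c\cdot y/n\le3/2$ and variance at most $\mu/K$. By Bernstein's inequality,
$$\Pr\big[\,|c\cdot B_b-\mu|>\delta/2\,\big]\le2\exp\Big(-\frac{K\delta^2}{8(\mu+\delta/6)}\Big)\le2e^{-K\delta^2/16}\le\frac1{4n^2}.$$
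There are $2n^2$ pairs $(c,b)$, so the construction succeeds with probability at least $1/2$. ∎

Call a division $(B_1,\dots,B_n)$ of $y$ *admissible* if:

1. it has at most $3nK$ sharings;
2. $|v_i\cdot B_b-v_i\cdot B_{b'}|\le\delta$ for all $i,b,b'$;
3. no permutation of its bundles increases $\sum_iv_i\cdot B_i$.

Lemma 5 handles only $2n$ valuations at a time. A lottery can handle all of $C$ in expectation.

**Lemma 6.** *Let $T=\lceil4m(n+1)^2/\delta^2\rceil$. There are admissible divisions $B^1,\dots,B^T$ such that*
$$\frac1T\sum_{\ell=1}^Tc\cdot B_i^\ell\le\frac{c\cdot y}n+\delta\qquad\text{for every agent }i\text{ and every }c\in C.$$

*Proof.* We maintain a test vector $c_i^\ell\in C$ for each agent, starting from $c_i^1=0$. In round $\ell$, apply Lemma 5 to $v_1,\dots,v_n,c_1^\ell,\dots,c_n^\ell$. Permute the resulting bundles to maximize the sum of reported utilities. This gives an admissible division $B^\ell$.

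Put $g_i^\ell=B_i^\ell-y/n$ and $\beta=\delta/(2m)$. Let $c_i^{\ell+1}$ be the Euclidean projection of $c_i^\ell+\beta g_i^\ell$ onto $C$.

Lemma 5 bounds every bundle, so $c_i^\ell\cdot g_i^\ell\le\delta/2$ whichever permutation was chosen. Also $\|g_i^\ell\|^2\le m$. Projection does not increase the distance to a point $c\in C$, and hence
$$\|c_i^{\ell+1}-c\|^2\le\|c_i^\ell-c\|^2+\beta\delta-2\beta\,c\cdot g_i^\ell+\beta^2m .$$
Summing over $\ell$ and using $\|c\|\le n+1$ gives
$$\frac1T\sum_\ell c\cdot g_i^\ell\le\frac\delta2+\frac{\beta m}2+\frac{(n+1)^2}{2\beta T}\le\delta.\qquad∎$$

### 5.4 Removing the remaining envy

The reserve can act as money. By (1), a part of $R_i$ with price $\tau$ is worth exactly $\tau$ to agent $i$, and at most $\tau$ to anyone else.

**Lemma 7.** *For every admissible division $B$, there are bundles $P_i$ and $L_i$ such that:*

*(a) $P_i=Z_i(\alpha\varphi_i+\tau_i)-A_i$ for some $\tau_i\in[0,\delta]$, and the tuple $(B_i+P_i)_i$ is EF;*

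*(b) $(L_i)_i$ is an EF division of $R-\sum_iP_i$ with at most $n-1$ sharings, and $p\cdot L_i\le\delta$ for all $i$.*

*Proof.* (a) The assignment of $B_i$ to $i$ maximizes the sum of utilities. By duality for the assignment problem, there are numbers $\tau_i$ with
$$v_i\cdot B_i+\tau_i\ge v_i\cdot B_j+\tau_j\qquad\text{for all }i,j.$$
Shift them so that the smallest is $0$. The inequalities of an agent with $\tau_i=0$ show that every $\tau_j$ is at most $\delta$. The bundles $P_j$ satisfy $v_j\cdot P_j=\tau_j$ and $v_i\cdot P_j\le\tau_j$, so $(B_i+P_i)_i$ is EF.

(b) Let $Q_j=R_j-P_j$ and $Q=\sum_jQ_j$. Assume $Q\ne0$, as otherwise there is nothing to divide. Let $S$ be the set of agents who value $Q$ positively. By (1), it contains every $j$ with $Q_j\ne0$.

Take an equilibrium $(L,q,\lambda)$ for $(S,Q)$ with at most $n-1$ sharings, and set $L_i=0$ outside $S$. This division is EF, since agents outside $S$ value all its bundles at zero.

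Let $\Lambda=\min_{i\in S}\lambda_i$, and let $S'$ be the set of agents attaining the minimum. If a member of $S'$ holds part of object $o$, then $q_o\le\Lambda p_o$. If $o$ appears in $Q_j$, then $q_o\ge\lambda_jp_o$ and $p_o>0$. So everything held by $S'$ comes from bundles $Q_j$ with $j\in S'$, and
$$|S'|=\sum_{i\in S'}q\cdot L_i\le\Lambda\sum_{j\in S'}p\cdot Q_j\le\Lambda\delta|S'|.$$
Thus $\Lambda\ge1/\delta$. Every object in $Q$ therefore has $q_o\ge p_o/\delta$, which gives $p\cdot L_i\le\delta\,q\cdot L_i\le\delta$. ∎

### 5.5 The mechanism

The complete mechanism is as follows.

1. Compute the equilibria of Section 5.1 and the numbers $\varphi_j$.
2. Draw $\theta$, and form the first layer, the reserve and the bulk.
3. Construct the divisions of Lemma 6, and choose one of them, $B$, uniformly at random.
4. Construct the bundles of Lemma 7.
5. Give agent $i$ the bundle $z_i=A_i+B_i+P_i+L_i$.

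To analyze incentives, fix an agent $i$ and the reports of the others. Unprimed symbols refer to the run in which $i$ is honest, and primed symbols to a run in which she reports something else. Her true valuation $v_i$ is scaled as in the honest run, so $v_i\cdot z_i^*=1$.

**Lemma 8.** *(a) $v_i\in C'$, and every bundle $x$ satisfies $v_i\cdot x\le p'\cdot x+\max_ox_o$.*

*(b) $f_i'\;v_i\cdot z_i^{*\prime}\le f_i$.*

*Proof.* (a) The market without $i$ is the same in both runs, up to a rescaling of valuations, which does not affect prices. So Lemma 1 gives both $p^i\le p$ and $p^i\le p'$. The vector $r=p-p^i$ is non-negative, and its entries sum to $n-(n-1)=1$. Both claims now follow from
$$v_i\le p=p^i+r\le p'+r.$$

(b) This is the truthfulness argument of Cole, Gkatzelis and Goel (2013). Let $W$ be the maximum product of utilities without $i$. Since $z^*$ maximizes the product of all $n$ utilities in the honest profile,
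$$f_i'\;v_i\cdot z_i^{*\prime}=\frac1W\prod_{l=1}^nv_l\cdot z_l^{*\prime}\le\frac1W\prod_{l=1}^nv_l\cdot z_l^*=f_i.\qquad∎$$

*Proof of Theorem 2.*

**Fairness.** The bundles $z_i$ sum to $\sum_jA_j+y+R=\mathbf 1$. By Lemmas 4 and 7, $z$ is a sum of three EF tuples, so it is EF.

**Sharings.** We apply the splitting and merging rules, starting from the single bundle $\mathbf 1$.

- Split $\mathbf 1$ into $z_0^*,\dots,z_n^*$. This adds at most $n-1$ sharings.
- Split each $z_j^*$, $j\ge1$, into $A_j$, $P_j$, $Q_j$ and a remainder. On $[0,1)$, these parts are separated by the endpoints of the intervals $I_r$ and by four labels in each interval. Each separating point adds at most one sharing, so this adds at most $5k$ sharings per agent.
- Merge $z_0^*$ and the remainders into $y$, and split $y$ into the $B_i$. This adds at most $3nK$ sharings.
- Merge the $Q_j$ and split their sum into the $L_i$. This adds at most $n-1$ sharings.

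Merging each agent's bundles adds nothing. The total is at most
$$2(n-1)+5nk+3nK=O(\varepsilon^{-4}n\log n).$$

**Incentives.** Let $U$ and $U'$ be the true expected utilities of agent $i$ in the two runs.

In the honest run, the first layer gives her $\alpha\varphi_i\ge\alpha f_i$. The rest of the allocation is an EF division of $\mathbf 1-\sum_jA_j$. By (3),
$$U\ge\alpha f_i+(1-\alpha)V_i/n. \tag{4}$$

In the other run, we bound the three parts of her bundle separately.

*First layer.* Lemma 8(a) gives $v_i\cdot z_i^{*\prime}\le2$. By Lemmas 3, 4 and 8(b),
$$\mathbb E\,v_i\cdot A_i'=\alpha\varphi_i'\;v_i\cdot z_i^{*\prime}\le\alpha(f_i'+2\gamma)\,v_i\cdot z_i^{*\prime}\le\alpha f_i+4\alpha\gamma .$$

*Bulk.* Since $v_i\in C'$, Lemma 6 applies to it for every value of $\theta$. Hence
$$\mathbb E\,v_i\cdot B_i'\le V_i/n+\delta.$$

*Reserve.* Let $x=\mathbb E(P_i'+L_i')$. Lemma 7 gives $p'\cdot x\le2\delta$, and (3) gives $x\le\mathbb E\,R'\le\delta\mathbf 1$. By Lemma 8(a),
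$$v_i\cdot x\le3\delta.$$

Adding these bounds, subtracting (4) and using $\delta=\alpha\gamma$ gives
$$U'-U\le\alpha V_i/n+8\alpha\gamma .$$
Envy-freeness gives $U\ge V_i/n$, while (4) and Lemma 1(b) give $U\ge\alpha/e$. Therefore
$$U'-U\le(\alpha+8e\gamma)\,U=\Big(\frac12+\frac e6\Big)\varepsilon\,U\le\varepsilon U.$$

**Running time.** The expectation formula of Lemma 3 is used only for the rational numbers $t=\alpha\varphi_j$ and $t=\alpha\varphi_j+\delta$. If $D$ is their common denominator, the formula remains true for $\theta$ drawn uniformly from the multiples of $1/D$ in $[0,1)$.

The mechanism computes at most $n+2$ equilibria and runs $T$ rounds. Each round needs at most two trials of Lemma 5 in expectation, one assignment problem and $n$ projections. A projection onto $C$ sets the negative coordinates to zero. If necessary, it also lowers the coordinates exceeding $p_o$ by a common amount, stopping each at $p_o$. This amount is found by sorting, and it multiplies the common denominator of the coordinates by at most $m$. Every object is cut into at most $K(n+1)$ pieces in each round, so all numbers keep polynomial length. ∎

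**Open problem 1.** For arbitrary additive valuations, is there an exactly truthful EF mechanism with $o(n^2)$ sharings?

**Open problem 2.** For a fixed $\varepsilon>0$, do $O(n)$ sharings suffice for incentive ratio $1+\varepsilon$?

## 6. Valuations with Money

Suppose now that values are expressed in money, and that an outcome also includes transfers $t_i$ with $\sum_it_i=0$. Agent $i$ values agent $j$'s share at $v_i\cdot z_j+t_j$. Envy-freeness and truthfulness are defined with these values.

Money alone does not reconcile the two requirements. With one unshared object, envy-freeness forces the object to go to an agent who values it most. No truthful mechanism with balanced transfers always does this (Green and Laffont 1979). A constant amount of sharing removes the obstacle.

**Theorem 3.** *With balanced transfers, for all $n$ and $m$, there is a truthful EF mechanism with at most two sharings. Its expected sum of utilities is at least $1-1/n$ times the maximum.*

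*Proof.* For each object $o$, rank the agents by their reports, breaking ties by index. Call the first its *winner* and the second its *runner-up*. Let $\pi_o$ be the second-highest report. The *margin* of $o$ is the highest report minus $\pi_o$.

Arrange the objects won by each agent on a line, and cut the line into two halves with equal total margin. This shares at most one of her objects. Choose two distinct agents uniformly at random. Each of them gives up one of her halves, selected by a fair coin. Every fraction given up goes to the runner-up of that object, and everything else goes to the winner. Only the two chosen cuts are made, so there are at most two sharings. Set
$$t_i=\frac{\pi\cdot\mathbf 1}n-\pi\cdot z_i.$$
These transfers sum to zero.

Up to a common constant, agent $i$ values $j$'s share at $(v_i-\pi)\cdot z_j$. For $j=i$, this is the margin that she keeps. For $j\ne i$, it is at most the margin that she gives up, since $v_{io}\le\pi_o$ for objects that she does not win. She keeps at least half of her margin, so she does not envy.

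In expectation, the winner of an object gets $1-1/n$ of it and the runner-up gets $1/n$. This gives the welfare bound. It also shows that expected utility is a sum of separate terms, one for each object.

Fix an object, let $u$ be its true value to agent $i$, and let $a\ge b$ be the two highest reports of the others. Her term for this object is
$$\frac un+\Big(1-\frac2n\Big)(u-a)\ \text{ if she ranks first},\qquad\frac un\ \text{ if second},\qquad\frac bn\ \text{ otherwise}.$$
The first expression is largest when $u\ge a$, the second when $b\le u\le a$, and the third when $u\le b$. So an honest report is optimal. For $n=2$, only the first two cases occur, and their values are equal. ∎

The money may also be one of the objects being divided.

**Corollary 1.** *Suppose that, in all valuations and reports, a designated object is worth at least $n$ times as much as all other objects together. Then there is a truthful EF mechanism with no transfers and at most $n+1$ sharings.*

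*Proof.* Scale each report so that the designated object has value $1$. Apply Theorem 3 to the other objects, and give agent $i$ the fraction $1/n+t_i$ of the designated object. She holds only objects with $v_{io}\ge\pi_o$, so $\pi\cdot z_i\le v_i\cdot z_i\le1/n$. The fractions are therefore non-negative, and they sum to $1$. This adds at most $n-1$ sharings. ∎

**Open problem 3.** With balanced transfers, does one sharing suffice?

## 7. Conclusion

Exact envy-freeness requires $n-1$ sharings in the worst case even when all agents are honest. Theorem 2 shows that limiting the expected gain from lying to any fixed percentage costs only a further logarithmic factor, for arbitrary additive valuations and any number of objects. With balanced transfers, Theorem 3 removes the gain entirely using two sharings.

The main remaining question is exact truthfulness without money. By Theorem 1, any mechanism that improves on the consensus lottery must have a discontinuous expected allocation. Corollary 1 shows, on a restricted domain, that exact truthfulness is compatible with linear sharing.
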